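# Technical Report: Asynchronous Saddle Point Computation for Large-Scale Mixed-Integer Linear Programs with Feasible Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an asynchronous primal-dual algorithm for constraint-coupled mixed-integer linear programs (MILPs) whose iterates are themselves feasible mixed-integer points. Fina and Hale bounded the suboptimality of the saddle point of a regularized relaxation, a point that need be neither integral nor feasible. We instead regularize the Lagrangian over probability laws on mixed-integer points. A sample from the resulting saddle point is feasible with any prescribed probability, under a tightening that does not depend on the number of agents. Its expected suboptimality is at most the cost of that tightening plus a term linear in the primal regularization. We then compute this saddle point under bounded delays, with primal agents that update and transmit only their current decisions. If the initial point satisfies the tightened constraints, then with high probability *every* iterate is feasible, and the suboptimality bound is reached in polynomial time. No relaxed solution is computed, nothing is rounded, and no uniqueness assumption is made. The main tool is a rapid mixing theorem for product measures under a quadratic penalty of arbitrary rank.

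## I. Introduction

In task assignment, vehicle charging and similar problems, many agents make discrete decisions that draw on a few shared resources. When decisions are carried out while they are still being negotiated, every iterate of an algorithm is a physical action. A fractional iterate cannot be carried out, and an infeasible one overloads a resource.

Fina and Hale [1] study such MILPs with $m$ agents and $y$ coupling constraints. They convexify the local sets, tighten the coupling constraints, and regularize the Lagrangian with a primal weight $\alpha$ and a dual weight $\delta$. Their Theorem 1 bounds the suboptimality of the saddle point by $y\max_\ell\eta_\ell+O(\sqrt{\delta/\alpha}+\alpha)$, where $\eta_\ell$ is the cost range of agent $\ell$. Their Theorem 3 bounds the distance from an asynchronous iteration to that point, up to a term that does not vanish. The saddle point can be fractional for every agent, and they round it heuristically.

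We keep their division into primal and dual agents and their bounded-delay model, but change the regularization. Our primal variable is a probability law on mixed-integer points. It is regularized by an entropy term and a quadratic term in the total resource use. The quadratic term correlates the agents so that their total use fluctuates by $O(1)$, where independent decisions would fluctuate by order $\sqrt m$. We prove that individual agents can nonetheless sample this law by unilateral updates.

The closest MILP results follow Vujanic et al. [2], who obtain feasibility at an exact dual optimum under a uniqueness assumption. If the tightening $\rho$ leaves a Slater margin $\zeta m$, their bound is $(y+\|\rho\|_\infty/\zeta)\max_\ell\eta_\ell$. The methods of [3], [4] become feasible after a finite but unquantified time, again assuming uniqueness. In [5], uniqueness is removed by a centralized Carathéodory step. The sequel [6] to [1] guarantees feasibility of the rounded saddle point, with a tightening that grows with the number of integer variables in a constraint. None of these methods keeps its iterates feasible.

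Feasibility at all times is known for convex resource allocation [7], [8]. For discrete decisions, a central planner who already knows a good solution could schedule a safe transition using the Steinitz lemma [9]. In our setting no agent knows a target. Our tightening has order $\sqrt y\log y$ where [1], [2] use $y$, but we claim no novelty for its size, since discrepancy theory does better when a single point is rounded offline [10], [11].

Running Gibbs updates under slowly changing multipliers is an idea from networking [12], [13], where mixing can take exponential time. The spectral mixing condition of [14] does not cover our interaction, whose norm may grow linearly in $m$. The results of [15]–[17] treat negative interactions of small trace or of rank one. Our proofs borrow duplicated variables [18], Fourier analysis of signed sums [19], Gaussian tail bounds from positive definiteness [20], and the shifting argument behind the dual Sudakov inequality [21]. The passage from variance to entropy follows [22], [23], and the dual analysis uses relative smoothness [24].

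The contributions are as follows.

- We bound variances under a quadratically penalized product law, uniformly in the number of agents and their weights, and deduce rapid mixing (Proposition 1, Lemma 3).
- We strengthen the suboptimality bound of [1] to one for a saddle point that produces feasible mixed-integer points. The terms $y\max_\ell\eta_\ell$ and $\sqrt{\delta/\alpha}$ disappear (Theorem 1). The cost of tightening, which [1] omits, must be included (Example 2).
- We show that an asynchronous algorithm attains this bound while keeping all iterates feasible with high probability (Theorem 3, Corollary 1).

The guarantees are probabilistic, the absolute constant in the tightening is large, and the running time is a polynomial of high degree. We do not claim a speedup over relaxation methods.

Section II states the problems and proves the suboptimality bound. Section III defines and analyzes the algorithm. Section IV gives two examples, and Section V concludes.

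## II. Preliminaries and Problem Statements

We write $[a]_+$ for the componentwise positive part and $D(\nu\|\mu)$ for relative entropy. Logarithms are natural. We use two classical facts, both proved in [25].

- **(Prékopa)** Marginals of log-concave functions are log-concave.
- **(Brascamp–Lieb)** Let $u$ have density proportional to $e^{-F}$ on a convex set, where $F(u)-\frac12u^TGu$ is convex and $G\succ0$. Then $\operatorname{Cov}(u)\preceq G^{-1}$. Applying this to all linear tilts gives $\mathbb E e^{a^T(u-\mathbb Eu)}\le e^{a^TG^{-1}a/2}$.

**Problem 1** (Original MILP).
$$\text{minimize } c^Tx=\sum_{\ell=1}^m c_\ell^Tx_\ell\quad\text{subject to}\quad Ax=\sum_{\ell=1}^mA_\ell x_\ell\le b,\quad x_\ell\in X_\ell .$$
Here $b\in\mathbb R^y$, and $X_\ell$ is the intersection of a polyhedron with $\mathbb Z^{p_\ell}\times\mathbb R^{q_\ell}$.

**Problem 2** (Tightened relaxation).
$$\text{minimize } c^Tz\quad\text{subject to}\quad g(z):=Az-b+\rho\le0,\quad z\in\prod_\ell\operatorname{conv}(X_\ell).$$

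Problem 2 serves only as a benchmark. Let $f_\rho$ be its value, and let $f_0$ be its value when $\rho=0$. A solution $x^*$ of Problem 1 satisfies $f_0\le c^Tx^*$. Let $\eta_\ell$ be the range of $c_\ell^Tx_\ell$ over $X_\ell$, and put $\eta=\sum_\ell\eta_\ell$.

**Assumption 1.** Every $X_\ell$ is nonempty and compact.

Choose $\Gamma_1,\dots,\Gamma_y>0$ such that
$$\sum_{j=1}^y [A_\ell(v-v')]_j^2/\Gamma_j^2\le1\qquad\text{for all }\ell\text{ and }v,v'\in X_\ell .$$
For example, let $R_j>0$ bound the range of every agent's contribution to row $j$. If each agent appears in at most $d\le y$ rows, then $\Gamma_j=\sqrt d\,R_j$ is admissible.

Put $\omega=1/(C_0\sqrt{\log 2y})$, where $C_0$ is a large absolute constant. Multiplying row $j$ of $(A,b)$ by $\omega/\Gamma_j$, we assume from now on that
$$\|A_\ell(v-v')\|\le\omega\qquad\text{for all }\ell\text{ and }v,v'\in X_\ell. \tag{1}$$
Given a risk level $\beta\in(0,1)$, we use the tightening
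$$\rho_j=\varrho:=9+3\sqrt{\log(y/\beta)}. \tag{2}$$
In the original units, $\rho_j=O\big(\Gamma_j\sqrt{\log(2y)\log(2y/\beta)}\big)$. The tightening in [1], [2] is $yR_j$.

**Assumption 2.** Problem 2 is feasible.

Fix an initial point $\bar x\in\prod_\ell X_\ell$. Let $V_\ell\subseteq X_\ell$ be a finite set containing $\bar x_\ell$ and the vertices of the polytope $\operatorname{conv}(X_\ell)$. For a purely integer agent one can take $V_\ell=X_\ell$. Put $V=\prod_\ell V_\ell$. We call a law on $V$ a *penalized product law* if it has the form
$$\mu(x)\propto e^{-\|Ax\|^2/2}\prod_\ell w_\ell(x_\ell)$$
with positive weights $w_\ell$. This class is closed under tilting by additive functions $\sum_\ell\varphi_\ell(x_\ell)$. Conditioning on some agents gives a law of the same kind for the remaining agents.

Fix $\varepsilon\in(0,1/4]$. Let $\bar w_\ell(\bar x_\ell)=1$, and let $\bar w_\ell(v)=\varepsilon/(m|V_\ell|)$ for all other $v$. Define
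$$\mu_0(x)\propto e^{-\|A(x-\bar x)\|^2/2}\prod_\ell\bar w_\ell(x_\ell),\qquad \mu_{s,\lambda}(x)\propto\mu_0(x)\,e^{-(s\,c^Tx+\lambda^TAx)/\alpha}.$$
These are penalized product laws. The normalizing constant of $\mu_0$ lies in $[1,e^\varepsilon]$, so
$$\log\frac1{\mu_0(\bar x)}\le\varepsilon,\qquad \max_{x\in V}\log\frac1{\mu_0(x)}\le H:=1+\frac{m^2}2+\sum_\ell\log\frac{m|V_\ell|}\varepsilon. \tag{3}$$
In particular, $D(\nu\|\mu_0)\le H$ for every law $\nu$ on $V$.

Write $c(\mu)=\mathbb E_\mu c^Tx$ and $g(\mu)=\mathbb E_\mu g(x)$. For $\kappa=(\alpha,\delta)$ with positive entries and $\lambda\ge0$, our regularized Lagrangian is
$$\mathcal L_\kappa(\mu,\lambda)=c(\mu)+\alpha D(\mu\|\mu_0)+\lambda^Tg(\mu)-\frac\delta2\|\lambda\|^2 .$$
It is strictly convex on a compact simplex and strongly concave in $\lambda$, so it has a unique saddle point $(\hat\mu,\hat\lambda)$. Minimizing over $\mu$ shows that $\hat\mu=\mu_{1,\hat\lambda}$. Maximizing over $\lambda$ shows that $\hat\mu$ minimizes
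$$F_\kappa(\mu)=c(\mu)+\alpha D(\mu\|\mu_0)+\frac1{2\delta}\big\|[g(\mu)]_+\big\|^2 .$$

To control fluctuations under $\hat\mu$, we need to show that a Gaussian integral of a product of cosines is dominated by the region where all the angles are small. The next two lemmas do this.

Fix $d_1,\dots,d_m\in\mathbb R^y$ of norm at most $\omega$. For $u\in\mathbb R^y$ put $t_\ell=d_\ell^Tu$, and let $o_\ell\in[-\pi/2,\pi/2)$ be the residue of $t_\ell$ modulo $\pi$. Define
$$\Omega=\{u:\max_\ell|t_\ell|\le1/10\},\qquad\Psi(u)=\|u\|^2+\sum_\ell\sin^2t_\ell .$$
The letter $C$ denotes absolute constants independent of $C_0$. A quantity is *negligible* if it is at most $C(y/\omega)^Ce^{-1/(C\omega^2)}$. Since $\omega^{-2}=C_0^2\log2y$, we may choose $C_0$ so that $\omega$ is as small as needed and each negligible quantity below is at most $\omega^2/200$.

**Lemma 1.** Let $\tilde\xi$ be the probability measure with density proportional to $e^{-\Psi/20}$. Then $\tilde\xi(\Omega^c)$ is negligible, and
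$$\tilde\xi(u+\Omega)\ge e^{-\Psi(u)/20}\,\tilde\xi(\Omega)\qquad\text{for every }u. \tag{4}$$

*Proof.* The identity
$$\sin^2(a+b)+\sin^2(a-b)=2\sin^2a+2\sin^2b-4\sin^2a\sin^2b$$
gives $\Psi(u+z)+\Psi(u-z)\le2\Psi(u)+2\Psi(z)$. Since $\Omega=-\Omega$, averaging over $\pm z$ and using the arithmetic-geometric mean inequality proves (4).

Let $R(u)$ be a product of some of the factors $e^{-\sin^2t_\ell/20}=e^{(\cos2t_\ell-1)/40}$. Expanding the exponentials gives $R(u)=\sum_vr_ve^{iv^Tu}$ with summable $r_v\ge0$. Hence, for $Q\succ0$,
$$\int e^{a^Tu-u^TQu/2}R\,du=\frac{(2\pi)^{y/2}}{\sqrt{\det Q}}\sum_vr_v\,e^{(a+iv)^TQ^{-1}(a+iv)/2}.$$
Comparing these sums term by term yields two facts:

(i) Under the density proportional to $e^{-u^TQu/2}R$, we have $\mathbb Ee^{a^Tu}\le e^{a^TQ^{-1}a/2}$.

(ii) $\int e^{-u^TQu/2}R\,du\le2^{y/2}\int e^{-u^TQu}R\,du$.

Order the vectors greedily. With $G_j=I+\sum_{\ell<j}d_\ell d_\ell^T$, let $d_j$ maximize $h_j=d_j^TG_j^{-1}d_j$ among the vectors not yet chosen. The $h_j$ are nonincreasing, so
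$$(1+h_j)^j\le\det G_{j+1}\le(1+j\omega^2/y)^y.$$
Using $\log(1+h_j)\ge h_j/2$ and $\log(1+a)\le\sqrt a$, we obtain $h_j\le2\omega\sqrt{y/j}$.

Let $E_j$ be the set on which $j$ is the first index with $|t_j|>1/10$. Fact (i) with $Q=I/10$ gives
$$\tilde\xi(E_j)\le2e^{-1/(2000\omega^2)}.$$
For a second bound, take $Q=G_j/20$ and let $R$ consist of the factors with $\ell\ge j$. Then $e^{-\Psi/20}\le e^{-u^TQu/2}R$ on $E_j$, because $\sin^2t\ge t^2/2$ for $|t|\le1/10$. Also $e^{-\Psi/20}\ge e^{-u^TQu}R$ everywhere. Facts (i) and (ii) give
$$\tilde\xi(E_j)\le2^{1+y/2}e^{-1/(4000h_j)}\le2^{1+y/2}e^{-M\sqrt{j/J}},\qquad J=\frac{y^3}{\omega^2},\quad M=\frac y{8000\omega^2}.$$
Use the first bound for $j\le\lceil J\rceil$ and the second for larger $j$. The latter terms sum to at most $2^{3+y/2}Je^{-M}\le 8Je^{-M/2}$. Both sums are negligible. ∎

Let $U$ be the even $C^1$ function that equals $-\log\cos t$ for $|t|\le1/10$ and has $U''=1$ elsewhere. Then $U(t)-t^2/2$ is convex. On $[-\pi/2,\pi/2]$ we have $e^{-U(t)}\ge\max\{\cos t,e^{-2}\}$. Define
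$$\xi(du)=(2\pi)^{-y/2}e^{-\|u\|^2/2}\prod_\ell e^{-U(o_\ell)}\,du .$$

**Lemma 2.** There is a negligible $\vartheta$ such that
$$\int_{\Omega^c}(1+\|u\|^2+\|o\|^2)\,d\xi\le\vartheta\,\xi(\Omega).$$

*Proof.* Partition $\mathbb R^y$ into the convex cells $\mathcal C_n=\{u:t-o=\pi n\}$, $n\in\mathbb Z^m$, and discard those of measure zero. Let $u_n\in\mathcal C_n$ be the barycenter of $\xi$ on $\mathcal C_n$. Let $o^n$ be its residue vector, and put $N_n=\|u_n\|^2+\|o^n\|^2$.

The Brascamp–Lieb inequality applies on each cell with $G=I+\sum_\ell d_\ell d_\ell^T$. It gives
$$\int_{\mathcal C_n}(1+\|u\|^2+\|o\|^2)\,d\xi\le(1+y+N_n)\,\xi(\mathcal C_n). \tag{5}$$

We next compare each cell with $\mathcal C_0$. The function $h(t)=e^{t^2/2-U(t)}\mathbf 1_{|t|<\pi/2}$ is even and log-concave. Substitute $u=u_n+z$, and put $v=u_n+\sum_\ell o^n_\ell d_\ell$. Then
$$\xi(\mathcal C_n)=(2\pi)^{-y/2}e^{-N_n/2}\int e^{-v^Tz}\,e^{-z^TGz/2}\prod_\ell h(d_\ell^Tz+o^n_\ell)\,dz .$$
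The integrand has barycenter zero. By Jensen's inequality, deleting the factor $e^{-v^Tz}$ can therefore only increase the integral. What remains is an even function of $o^n$ that is log-concave by Prékopa's theorem, so it is largest at $o^n=0$. Thus
$$\xi(\mathcal C_n)\le e^{-N_n/2}\,\xi(\mathcal C_0). \tag{6}$$

Since $\Psi(u_n)\le N_n$, inequalities (4)–(6) bound the total contribution of the cells $n\ne0$ by
$$Cy\,\xi(\mathcal C_0)\sum_{n\ne0}e^{-0.45N_n}\le\frac{Cy\,\xi(\mathcal C_0)}{\tilde\xi(\Omega)}\int\sum_{n\ne0:\ u\in u_n+\Omega}e^{-0.4\|o^n\|^2}\,\tilde\xi(du). \tag{7}$$
The inner sum is empty for $u\in\Omega$, because $n\ne0$ forces $|d_\ell^Tu_n|\ge\pi/2$ for some $\ell$.

We claim that the inner sum is at most $1$ everywhere. If $u\in u_n+\Omega$, then $|d_\ell^Tu-\pi n_\ell|\le\pi/2+1/10$, which allows at most two values of $n_\ell$. When it allows two, either choice forces $|o^n_\ell|\ge\pi/2-1/5$, and so $e^{-0.4(o^n_\ell)^2}<1/2$. If $r$ coordinates allow two values, the sum has at most $2^r$ terms, each at most $2^{-r}$. This proves the claim. By Lemma 1, (7) is a negligible multiple of $\xi(\mathcal C_0)$.

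It remains to treat $\mathcal C_0\setminus\Omega$. Normalize $\xi$ on $\mathcal C_0$. The resulting law is symmetric, and Brascamp–Lieb gives $\mathbb Ee^{a^Tu}\le e^{a^TG^{-1}a/2}$. The numbers $\tau_\ell=d_\ell^TG^{-1}d_\ell$ satisfy $\tau_\ell\le\omega^2$ and $\sum_\ell\tau_\ell\le y$. Since $\tau^{-1}e^{-1/(200\tau)}$ increases for $\tau\le1/200$,
$$\mathbb P(\Omega^c)\le\sum_\ell2e^{-1/(200\tau_\ell)}\le2y\,\omega^{-2}e^{-1/(200\omega^2)}.$$
On this cell, $1+\|u\|^2+\|o\|^2=1+u^TGu$ has second moment at most $Cy^2$. By Cauchy–Schwarz, $\mathcal C_0\setminus\Omega$ also contributes a negligible multiple of $\xi(\mathcal C_0)$. The last display gives $\xi(\mathcal C_0)\le2\xi(\Omega)$ as well, which completes the proof. ∎

The following result takes the place of the Shapley–Folkman property used in [1].

**Proposition 1.** Under (1), every penalized product law satisfies
$$\operatorname{Var}\Big(\sum_\ell\varphi_\ell(x_\ell)\Big)\le(1+3\omega^2)\sum_\ell\operatorname{Var}\varphi_\ell(x_\ell),\qquad\operatorname{Var}(a^TAx)\le2\|a\|^2 \tag{8}$$
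for all functions $\varphi_\ell$ and all $a\in\mathbb R^y$.

*Proof.* Draw $x,x'$ independently, and condition on the unordered pairs $\{x_\ell,x'_\ell\}=\{v_\ell,v'_\ell\}$. Encode the order of each pair by a sign $\sigma_\ell$, using an independent fair sign when $v_\ell=v'_\ell$. The product weights do not depend on $\sigma$. By the parallelogram law, the conditional law of $\sigma$ is proportional to $e^{-\|z\|^2/2}$, where
$$z=\sum_\ell\sigma_\ell d_\ell,\qquad d_\ell=A_\ell(v_\ell-v'_\ell)/\sqrt2 .$$
A variance is half the mean squared difference of two independent copies. It therefore suffices to prove, for this law of $\sigma$ and every $\phi\in\mathbb R^m$, that
$$\mathbb E(\phi^T\sigma)^2\le(1+3\omega^2)\|\phi\|^2,\qquad\mathbb E(a^Tz)^2\le2\|a\|^2 .$$

Let $u$ be standard Gaussian, so that $e^{-\|z\|^2/2}=\mathbb E_ue^{iu^Tz}$. Sum this identity, and its second derivative in the direction $a$, over the signs. With $Z=\mathbb E_u\prod_\ell\cos t_\ell$, this gives
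$$\mathbb E(\phi^T\sigma)^2=\|\phi\|^2-\frac{\mathbb E_uY}{Z},\qquad\mathbb E(a^Tz)^2=\|a\|^2-\frac{\mathbb E_u\big[(a^Tu)^2\prod_\ell\cos t_\ell\big]}{Z},$$
where
$$Y=\sum_{i\ne j}\phi_i\phi_j\sin t_i\sin t_j\prod_{\ell\ne i,j}\cos t_\ell .$$

We have $|\prod_\ell\cos t_\ell|\le\prod_\ell e^{-U(o_\ell)}$ everywhere, and the two products are equal on $\Omega$. Lemma 2 gives $Z\ge(1-\vartheta)\xi(\Omega)$. Dropping the nonnegative integral over $\Omega$ then gives
$$\mathbb E(a^Tz)^2\le\|a\|^2\Big(1+\frac\vartheta{1-\vartheta}\Big)\le2\|a\|^2 .$$

Outside $\Omega$ we use $|Y|\le e^4\|\phi\|^2\|o\|^2\prod_\ell e^{-U(o_\ell)}$. On $\Omega$,
$$-Y=\Big[\sum_\ell\phi_\ell^2\tan^2t_\ell-\Big(\sum_\ell\phi_\ell\tan t_\ell\Big)^2\Big]\prod_\ell\cos t_\ell\le2\Big(\sum_\ell\phi_\ell^2t_\ell^2\Big)\prod_\ell\cos t_\ell .$$
Symmetry and Brascamp–Lieb give $\int_\Omega t_\ell^2\,d\xi\le\omega^2\xi(\Omega)$. Therefore
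$$-\frac{\mathbb E_uY}{Z}\le\frac{2\omega^2+e^4\vartheta}{1-\vartheta}\|\phi\|^2\le3\omega^2\|\phi\|^2 .\qquad∎$$

The second bound in (8) holds for every linear tilt of a penalized product law $\mu$. Integrating it twice gives
$$\mathbb E_\mu e^{a^T(g(x)-g(\mu))}\le e^{\|a\|^2}. \tag{9}$$
For any law $\nu$, the variational formula for relative entropy then gives $a^T(g(\nu)-g(\mu))\le D(\nu\|\mu)+\|a\|^2$. Optimizing over $a$ yields
$$\|g(\nu)-g(\mu)\|^2\le4D(\nu\|\mu). \tag{10}$$
Since $Ax\le b$ means $g(x)\le\rho$, Chernoff's bound and (9) also give
$$\|[g(\mu)]_+\|\le2\quad\Longrightarrow\quad\mu(Ax\not\le b)\le y\,e^{-(\varrho-2)^2/4}\le e^{-10}\beta^2. \tag{11}$$

**Theorem 1** (Suboptimality Bound). Let Assumptions 1 and 2 hold, and let $\delta(\eta+\alpha H)\le1/2$. A sample $x$ from $\hat\mu$ always satisfies the local and integrality constraints, and it is feasible for Problem 1 with probability at least $1-\beta$. For every feasible point $\bar z$ of Problem 2,
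$$\mathbb E\,c^Tx-c^Tx^*\le f_\rho-f_0+\alpha H\le\eta\max_j\frac{\rho_j}{[b-A\bar z]_j}+\alpha H .$$

*Proof.* Some law on $V$ has as its mean a solution of Problem 2. Comparing $\hat\mu$ with that law gives
$$F_\kappa(\hat\mu)\le f_\rho+\alpha H. \tag{12}$$
Hence $\|[g(\hat\mu)]_+\|^2\le2\delta(\eta+\alpha H)\le1$, and (11) proves the feasibility claim. In particular, $x^*$ exists. Inequality (12) and $f_0\le c^Tx^*$ give the first cost bound.

For the second, let $z^0$ attain $f_0$ and put $r=\max_j\rho_j/[b-A\bar z]_j\le1$. The point $(1-r)z^0+r\bar z$ is feasible for Problem 2 and costs at most $f_0+r\eta$. ∎

With a Slater margin $\zeta m$, the bound is at most $(\|\rho\|_\infty/\zeta)\max_\ell\eta_\ell+\alpha H$. The first term does not depend on $m$, and the second can be made arbitrarily small.

## III. Distributed Algorithm

### A. Algorithm Definition

Primal agent $\ell$ holds $x_\ell\in V_\ell$ and may update at the times in a set $K^\ell$. Dual agent $j$ holds $\lambda_j$ and the latest reports of the primal agents that appear in row $j$. From these it forms the price
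$$\tilde\lambda_j=\lambda_j+\alpha[A(x-\bar x)]_j,$$
which it sends back together with a cost weight $s\in[0,1]$. As in [1], the dual agents update at common times and do not communicate with one another. We use no mechanism to make the primal agents agree on prices.

**Assumption 3** (Bounded Delays). Update times and delays do not depend on the algorithm's random choices, and stored values are correct initially. There is an integer $B\ge1$ such that:

1. Any $B$ consecutive times include an element of each $K^\ell$.
2. If $x$, $\lambda$ and $s$ have not changed during the last $B$ steps, then all stored reports, prices and cost weights are current.

The second condition holds when $B$ bounds the round-trip delay.

An activated primal agent replaces $x_\ell$ by $v\in V_\ell$ with probability proportional to
$$\bar w_\ell(v)\exp\Big(-\frac{s\,c_\ell^Tv+\tilde\lambda^TA_\ell v}\alpha-\frac12\|A_\ell(v-x_\ell)\|^2\Big). \tag{13}$$
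This uses only its own data and the prices of its own rows. With current information, (13) is exactly the conditional law of $x_\ell$ under $\mu_{s,\lambda}$ given the other agents.

The algorithm runs for $T$ epochs. Each epoch has $S+1$ stages of $WB$ steps, so its length is $\Delta=(S+1)WB$. The parameters are
$$\theta=\frac{\alpha\delta}{4+\alpha\delta},\qquad S=\Big\lceil\frac{2yT}\varepsilon\Big\rceil,\qquad N=T(S+1),\qquad H'=H+\frac{\eta+m^2/\delta}\alpha,$$
$$\Lambda=10\sqrt m\,\log\frac{H'N^2}{\varepsilon^2},\qquad\gamma=\frac\varepsilon{7N\Lambda(mB)^2},\qquad W=\lceil\Lambda/\gamma\rceil .$$

**Algorithm 1.** Start from $x(0)=\bar x$, $\lambda(0)=0$ and $s_0=0$. In each epoch $t=0,\dots,T-1$:

1. At each time in $K^\ell$, primal agent $\ell$ is activated independently with probability $\gamma$. It then applies (13) with the values it has stored and reports its new decision.
2. At the end of each of the first $S$ stages, dual agent $j$ records its stored value of $g_j(x)$. Let $\bar g_j(t)$ be the average of these records.
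3. At the end of the last stage, the dual agents set
$$\lambda(t+1)=(1-\theta)\lambda(t)+\frac\theta\delta[\bar g(t)]_+,\qquad s_{t+1}=(1-\theta)s_t+\theta. \tag{14}$$

### B. Convergence Analysis

We begin with the primal agents at a fixed dual variable. Call an update *undelayed* if it uses current information. Simultaneous undelayed updates are performed in order of index.

**Lemma 3** (Primal Convergence). Let $\mu$ be a penalized product law and $\nu$ any law on $V$. Put $D_\ell=\mathbb E_\nu D\big(\nu(\cdot|x_{-\ell})\,\|\,\mu(\cdot|x_{-\ell})\big)$. Then
$$D(\nu\|\mu)\le(e^3m)^{3\omega^2}\sum_\ell D_\ell\le5\sqrt m\sum_\ell D_\ell. \tag{15}$$
Consequently, for fixed $(s,\lambda)$, any $B$ consecutive steps of undelayed updates multiply the relative entropy with respect to $\mu_{s,\lambda}$ by at most $1-\gamma/(10\sqrt m)$.

*Proof.* Put $a=1+3\omega^2\le3/2$. We first show that the marginals satisfy
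$$\sum_\ell D(\nu_\ell\|\mu_\ell)\le aD(\nu\|\mu). \tag{16}$$
By continuity we may assume that $\nu$ has full support. For $\tau\in[0,1]$, let $\mu^\tau=\mu e^{f^\tau}$ be the additive tilt of $\mu$ with marginals $(1-\tau)\mu_\ell+\tau\nu_\ell$. It exists and is smooth in $\tau$, by the mean parametrization of a finite exponential family.

Define $I(\tau)=D(\mu^\tau\|\mu)$ and $J(\tau)=\sum_\ell D(\mu^\tau_\ell\|\mu_\ell)$. Both functions and their first derivatives vanish at $0$. For every additive $\varphi$,
$$\operatorname{Cov}_{\mu^\tau}(\varphi,\dot f^\tau)=\mathbb E_\nu\varphi-\mathbb E_\mu\varphi .$$
It follows that $I'=\mathbb E_\nu f^\tau-\mathbb E_\mu f^\tau$ and $I''=\operatorname{Var}_{\mu^\tau}\dot f^\tau$.

Now choose $\varphi_\ell=(\nu_\ell-\mu_\ell)/\mu^\tau_\ell$. Then the covariance above and $\sum_\ell\operatorname{Var}_{\mu^\tau}\varphi_\ell$ both equal $J''$. Cauchy–Schwarz and (8) give $(J'')^2\le aJ''I''$, so $J(1)\le aI(1)$. Since $D(\nu\|\mu)=D(\nu\|\mu^1)+I(1)$, this proves (16).

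Let $C_m$ be the best constant in (15) over all penalized product laws with $m$ agents, so that $C_1=1$. Apply the chain rule by conditioning on one agent, and average over the choice of that agent. By (16),
$$D(\nu\|\mu)\le\frac amD(\nu\|\mu)+\frac{m-1}mC_{m-1}\sum_\ell D_\ell .$$
Hence $C_m\le\prod_{n=2}^m\frac{n-1}{n-a}\le e^{(a-1)(3+\log m)}$, which is (15).

An undelayed update of agent $\ell$ reduces the relative entropy by exactly $D_\ell$. During $B$ steps, the probability that such an update is the only activation is at least $\gamma(1-\gamma)^{mB}\ge\gamma/2$. No sequence of undelayed updates increases the relative entropy. The last claim follows from convexity of $D$ and (15). ∎

The next lemma removes the delays and the remaining mixing error.

**Lemma 4.** Let Assumptions 1–3 hold. There is a *reference process* that obeys (14) and coincides with the entire run of Algorithm 1 with probability at least $1-3\varepsilon$. For this process, write $\mu_t=\mu_{s_t,\lambda(t)}$ and $\mu_{-1}=\mu_0$. Conditionally on the records made before epoch $t$:

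(a) The states at the ends of the $S+1$ stages of epoch $t$ are independent with law $\mu_t$.

(b) The state at any given time in epoch $t$ is obtained from the law $\mu_{t-1}$ or $\mu_t$ by a Markov kernel that preserves $\mu_t$.

*Proof.* The reference process uses the same random choices as the algorithm, but its updates are undelayed and its records are exact. Its initial state has law $\mu_0$. By (3), this state differs from $\bar x$ with probability at most $\varepsilon$.

By (1) and Assumption 2, $\|[g(x)]_+\|\le m$ on $V$. Hence $\|\lambda(t)\|\le m/\delta$, and $\log(1/\mu_t(x))\le H'$ for all $x$. By Lemma 3, a stage started at any state ends with relative entropy at most $H'e^{-\Lambda/(10\sqrt m)}=\varepsilon^2/N^2$. By Pinsker's inequality, its final law is within $\varepsilon/N$ of $\mu_t$ in total variation.

At the end of each stage, use a maximal coupling to replace the state by one whose law, given the history up to the start of that stage, is exactly $\mu_t$. The probability that any of these replacements changes the state is at most $\varepsilon$. This gives (a). The last state of an epoch is not recorded, so by (a) it is conditionally independent of that epoch's records. This gives (b).

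Apart from these events, Assumption 3 shows that the two processes can separate in only two ways. Either two activations occur within $B$ steps of each other, or an activation occurs within $B$ steps of a stage boundary. Since $\gamma W\le2\Lambda$, the probability of this is at most
$$2NW(mB)^2\gamma^2+3NmB\gamma\le7N\Lambda(mB)^2\gamma=\varepsilon .\qquad∎$$

For the reference process, define the estimation errors
$$e_t=\bar g(t)-g(\mu_t),\qquad\Sigma_t=\sum_{i<t}\|e_i\|^2 .$$
By (8) and Lemma 4(a),
$$\mathbb E\Sigma_T\le2yT/S\le\varepsilon. \tag{17}$$

**Lemma 5** (One Dual Step). For every law $\nu$ on $V$,
$$F_\kappa(\mu_{t+1})+\frac\alpha\theta D(\nu\|\mu_{t+1})\le F_\kappa(\nu)+(1-\theta)\frac\alpha\theta D(\nu\|\mu_t)+\frac{\|e_t\|^2}\delta .$$

*Proof.* The function $v\mapsto\|[v]_+\|^2/(2\delta)$ is convex, and its gradient is $1/\delta$-Lipschitz. Form $\tilde F$ from $F_\kappa$ by linearizing this function at $\bar g(t)$. Then $\tilde F\le F_\kappa$. By (10),
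$$F_\kappa(\mu_{t+1})\le\tilde F(\mu_{t+1})+\frac{\|g(\mu_{t+1})-\bar g(t)\|^2}{2\delta}\le\tilde F(\mu_{t+1})+\frac4\delta D(\mu_{t+1}\|\mu_t)+\frac{\|e_t\|^2}\delta .$$
Our choice of $\theta$ gives $4/\delta=(1-\theta)\alpha/\theta$. Substituting the definition of $\mu_{s,\lambda}$ and using (14) shows that
$$\tilde F(\nu)+\frac4\delta D(\nu\|\mu_t)-\frac\alpha\theta D(\nu\|\mu_{t+1})$$
does not depend on $\nu$. Equate its values at $\nu$ and $\mu_{t+1}$, and use $\tilde F(\nu)\le F_\kappa(\nu)$. ∎

**Theorem 2** (Convergence to the Saddle Point). Let Assumptions 1–3 hold. For $1\le t\le T$, the reference process satisfies
$$F_\kappa(\mu_t)\le F_\kappa(\mu_0)+\Sigma_t/\delta, \tag{18}$$
$$F_\kappa(\mu_t)-F_\kappa(\hat\mu)+\frac\alpha\theta D(\hat\mu\|\mu_t)\le(1-\theta)^t\frac{\alpha H}\theta+\frac{\Sigma_t}\delta. \tag{19}$$
In particular, $\mathbb E D(\hat\mu\|\mu_t)\le(1-\theta)^tH+\varepsilon/4$.

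*Proof.* For (18), take $\nu=\mu_t$ in Lemma 5 and sum over the epochs. For (19), take $\nu=\hat\mu$ and iterate, using $F_\kappa\ge F_\kappa(\hat\mu)$ and $D(\hat\mu\|\mu_0)\le H$. The last claim follows from (17) and $\theta\le\alpha\delta/4$. ∎

We can now return to the actual iterates.

**Theorem 3** (Overall Convergence and Feasibility). Let Assumptions 1–3 hold, and let $\delta(\eta+\alpha H)\le1/2$. Every iterate of Algorithm 1 satisfies the local and integrality constraints. Moreover:

(a) If $A\bar x\le b-\rho$, then for every set of times $\mathcal K\subseteq\{0,\dots,T\Delta\}$,
$$\mathbb P\big(Ax(k)\le b\text{ for all }k\in\mathcal K\big)\ge1-4\varepsilon-\beta|\mathcal K| .$$

(b) For any $\bar x$ and $1\le t<T$, the last iterate $x$ of epoch $t$ satisfies
$$\mathbb E\,c^Tx-c^Tx^*\le f_\rho-f_0+\alpha H+(1-\theta)^t\frac{\alpha H}\theta+\frac{3\varepsilon}\delta .$$
If $(1-\theta)^t\le\theta$, this iterate is feasible with probability at least $1-4\varepsilon-\beta$.

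*Proof.* We work with the reference process and then apply Lemma 4.

(a) Apply (10) to $\mu_0$ and the point mass at $\bar x$. With (3) and $g(\bar x)\le0$, this gives $\|[g(\mu_0)]_+\|^2\le4\varepsilon\le1$.

Fix an epoch $t$, and condition on earlier records for which $\Sigma_t\le1$. By (18),
$$\|[g(\mu_i)]_+\|^2\le1+2\delta\eta+2\Sigma_i\le4\qquad(i\le t).$$
Thus (11) gives $\mu_t(Ax\not\le b)\le e^{-10}\beta^2$. It also follows that $\|[\bar g(i)]_+\|\le3$ for $i<t$, and hence that $\|\delta\lambda(i)\|\le3$ for $i\le t$.

For $t\ge1$, the ratio $\mu_{t-1}/\mu_t$ is proportional to $e^{\varphi(x)+a^Tg(x)}$, where
$$\varphi(x)=\frac{s_t-s_{t-1}}\alpha\,c^Tx,\qquad a=\frac\theta{\alpha\delta}\big([\bar g(t-1)]_+-\delta\lambda(t-1)\big).$$
The range of $\varphi$ is at most $\delta\eta/4\le1/8$, and $\|a\|\le3/2$. Using (9) for the numerator and Jensen's inequality for the normalizing constant,
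$$\mathbb E_{\mu_t}(\mu_{t-1}/\mu_t)^2\le e^{1/4+4\|a\|^2}\le e^{10}.$$
This is trivial for $t=0$. By Lemma 4(b) and Cauchy–Schwarz, the state at any given time in epoch $t$ is infeasible with conditional probability at most $(e^{10}\cdot e^{-10}\beta^2)^{1/2}=\beta$.

By (17), $\Sigma_T>1$ has probability at most $\varepsilon$. A union bound over $\mathcal K$ and Lemma 4 prove (a).

(b) Given the earlier records, the last state of epoch $t$ has law $\mu_t$. By (12) and (19),
$$c(\mu_t)+\frac{\|[g(\mu_t)]_+\|^2}{2\delta}\le f_\rho+\alpha H+(1-\theta)^t\frac{\alpha H}\theta+\frac{\Sigma_t}\delta .$$
Take expectations and use (17). Passing from the reference process to the algorithm changes the expected cost by at most $3\varepsilon\eta\le2\varepsilon/\delta$. This proves the cost bound.

If $(1-\theta)^t\le\theta$ and $\Sigma_t\le1$, the same display gives $\|[g(\mu_t)]_+\|^2\le2\delta(\eta+2\alpha H)+2\le4$. Feasibility follows from (11), (17) and Lemma 4. ∎

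### C. Mixed-Integer Solution Recovery

No recovery step is needed, because each agent's current decision is its part of the solution. It remains to choose the parameters.

**Corollary 1.** Let Assumptions 1 and 3 hold, and fix $\tau\in(0,\eta]$ and $\varepsilon_0\in(0,1)$. Choose, in this order,
$$\delta=\frac1{4\eta},\quad\varepsilon=\min\Big\{\frac{\varepsilon_0}5,\frac{\tau\delta}9\Big\},\quad\alpha=\frac\tau{3H},\quad T=1+\Big\lceil\frac1\theta\log\frac1\theta\Big\rceil,\quad\beta=\frac\varepsilon{T\Delta+1}.$$
Suppose that $A\bar x\le b-\rho$. Then, with probability at least $1-\varepsilon_0$, all iterates of Algorithm 1 are feasible for Problem 1. The final iterate has expected suboptimality at most $f_\rho-f_0+\tau$. The number of steps $T\Delta$ is polynomial in $m$, $y$, $B$, $\eta/\tau$, $1/\varepsilon_0$ and $\max_\ell\log|V_\ell|$.

*Proof.* The point $\bar x$ verifies Assumption 2. We have $\delta(\eta+\alpha H)\le1/3$ and $(1-\theta)^{T-1}\le\theta$. Apply Theorem 3(a) to all times and Theorem 3(b) with $t=T-1$. Each of the last three terms in (b) is at most $\tau/3$. Finally, $1/\theta=1+48\eta H/\tau$, so $T$, $S$ and $W$ are polynomially bounded. None of them depends on $\beta$. ∎

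Feasibility at any one prescribed time requires a tightening independent of $m$. For feasibility at all times, the tightening in the original units is $O\big(\Gamma_j\sqrt{\log(2y)\log(T\Delta/\varepsilon)}\big)$.

## IV. Examples

**Example 1** (Identical agents). Let $m$ be even, $X_\ell=\{0,1\}$ and $c_\ell=-1$, with the single constraint $\sum_\ell x_\ell\le m/2$. The relaxation has many solutions, so the uniqueness assumptions of [2]–[4] fail.

By symmetry, the saddle point of [1] has equal coordinates. A common deterministic rounding rule therefore either violates the constraint by $m/2$ or loses $m/2$ in cost. Independent rounding with a common probability must lose order $\sqrt m$ in expectation to be feasible with probability $0.9$.

With $\alpha=1/H$, Theorem 1 achieves that probability with expected loss $O(1)$. For large $m$ and fixed $B$, Corollary 1 started from $\bar x=0$ keeps the whole trajectory feasible with that probability, and its expected loss is $O(\sqrt{\log m})$.

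**Example 2** (The cost of tightening). Theorem 1 of [1], as printed, has no term corresponding to $f_\rho-f_0$. Such a term is necessary.

Take binary agents, $y=1$, an integer $a\ge2$ and $m\ge a+3$. Let $(A_1,c_1)=(a,0)$, let $(A_\ell,c_\ell)=(1,-1)$ for $\ell>1$, and let $b=a+2$. The tightening of [1] is $\rho=a$, and the origin is a Slater point. We have $c^Tx^*=-a-2$ and $f_\rho=-2$.

As $\alpha\to0$ and $\delta/\alpha\to0$, the suboptimality of the saddle point of [1] tends to $a$, while the stated bound tends to $1$. Our comparisons with [1] refer to its bound with this term restored, as it appears in [2].

## V. Conclusion

Regularizing over laws on mixed-integer points gives a saddle point from which feasible solutions can be sampled directly. Asynchronous agents can approach it by unilateral updates, and from a start that satisfies the tightened constraints they remain feasible throughout with high probability. Two questions remain open. The first is whether Proposition 1 holds with $\omega$ an absolute constant. The second is whether the mixing bound survives frequent stale updates, which would allow a much larger activation probability and a much shorter running time.
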